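# The Kiefer–Wolfowitz Problem with Nonanticipating Noise from a Symmetric Convex Class

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum of an unknown function on $\mathbb R^\ell$ is sought from observations whose additive errors may react to all earlier observation points. The error sequence lies in a known compact, convex, symmetric set $K$ that contains every sequence bounded by one. A number $I_n$, defined by the binary trees that fit in the first $n$ coordinates of $K$, is shown to be the effective number of observations. If $I_n\to\infty$, then one algorithm approaches the supremum of every continuous function almost surely. Otherwise no algorithm is consistent, even for smooth strongly concave functions. For strongly concave functions in a Hölder ball of order $\beta\ge2$ with maximizer in the unit ball, the minimax mean square error is $\min(1,\ell^2/I_n)^{(\beta-1)/\beta}$ up to constants independent of $K$, $n$, and $\ell$. If $K$ is shift invariant, then its volume growth determines $\lim I_n/n$ within a factor $e^2$, and this factor is sharp.**

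***Index Terms*—Arbitrary noise, Kiefer–Wolfowitz algorithm, minimax rate, randomized differences, stochastic approximation.**

## I. Introduction

In the Kiefer–Wolfowitz (KW) problem [10], the maximizer $x^0$ of an unknown function $L:\mathbb R^\ell\to\mathbb R$ is estimated from observations

$$y_k=L(X_k)+\xi_k,\qquad k=1,2,\dots \tag{1}$$

at sequentially chosen points $X_k$. Random perturbations of these points reduce the number of observations per iteration [19]. They also remove the need for the noise to be centered, because an error that is chosen without knowledge of a perturbation cannot be correlated with it (see Granichin [7]).

Chen, Duncan, and Pasik-Duncan [5] found the necessary and sufficient noise condition for a KW algorithm with randomized differences and expanding truncations. They deduced convergence for noise that is independent of the perturbations and is bounded, pathwise or in mean square. They also asked for a theory of convergence to global extrema.

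Their condition describes one recursion. When it fails, another algorithm may succeed, and when it holds, another algorithm may be much more accurate. This leaves two questions: which noise can be overcome by some algorithm, and with what accuracy?

The second question is understood when the noise is described by a fixed bound on its size. Polyak and Tsybakov [14] found the rate $n^{-(\beta-1)/\beta}$ for strongly concave functions of smoothness $\beta$. Akhavan *et al.* [1] obtained $(\ell^2/n)^{(\beta-1)/\beta}$ for noncentered noise with bounded second moments, and the optimal dependence on $\ell$ is established in the recent works [13], [20]. Sufficient conditions for growing variances are given in [9], and Markovian noise is treated in [16]. Bounded errors that react to past actions occur in semiparametric bandits [11].

In this paper the noise is described by a set $K$ of sequences, which may express bounds on amplitude, energy, drift, partial sums, or filter outputs. Within $K$, the noise may depend in any way on the past of the algorithm. For every known compact, convex, symmetric $K$ that contains the unit cube, both questions are answered in terms of one sequence $(I_n)$.

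1) A convergent algorithm exists if and only if $I_n\to\infty$, and convergence can then be made global (Theorem 1).
2) For smooth strongly concave functions, $n$ observations with noise in $K$ give the same minimax error, up to constants, as $I_n$ observations with noise bounded by one. No stationarity is assumed and no logarithmic factor is lost (Theorem 2).
3) If $K$ is shift invariant and the volume of its projection on $n$ coordinates has exponential growth rate $2\sigma$, then $\sigma^{-2}\le\lim I_n/n\le e^2\sigma^{-2}$ (Theorem 3).

The lower bounds use noise that reacts to earlier observation points. Example 3 shows that this reaction can turn a solvable problem into an unsolvable one. Only observations are counted, and no claim of computational efficiency is made.

Several tools are borrowed. Trees as obstructions to prediction come from online learning [12], [17], and trees with varying gaps are used in [2] for online regression. The gradient estimate combines the kernels of [14] with random directions, as in [1], [3]. Bounded transformations of residuals are classical [15], and the previous observation is used as a predictor in [21]. The removal of short fibers in Lemma 3 is related to a step in [4], and relations between volume and nonsequential shattering are given in [18]. The contribution here is the cost (3) below, together with the proof that it governs both what an algorithm can extract and what the noise can hide.

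## II. The Noise Class and Convergence

An *algorithm* uses independent random variables $\omega_1,\omega_2,\dots$ that are uniform on $[0,1]$. The point $X_k$ is a Borel function of $(\omega_1,\dots,\omega_k,y_1,\dots,y_{k-1})$. The estimate $\hat x_n$ is a Borel function of $(\omega_1,\dots,\omega_n,y_1,\dots,y_n)$. The noise is *nonanticipating* if each $\omega_k$ is independent of

$$\mathcal F_{k-1}=\sigma(\omega_1,\dots,\omega_{k-1},\xi_1,\dots,\xi_k).$$

Let $n\le\infty$, let $\mathbb R^\infty$ have the product topology, and let $Q=[-1,1]^n$. The following condition is imposed on the noise class.

H1) The set $K\subset\mathbb R^n$ is compact and convex, $K=-K$, and $Q\subset K$.

A *tree* of depth $n$ consists of real functions $m_k$ and $\gamma_k>0$ on $\{-1,1\}^{k-1}$, one pair for each level $k$. The numbers $\gamma_k$ are its *gaps*. Its *branches* are the sequences $t(\varepsilon)$, $\varepsilon\in\{-1,1\}^n$, given by

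$$t_k(\varepsilon)=m_k(\varepsilon_{<k})+\varepsilon_k\gamma_k(\varepsilon_{<k}) \tag{2}$$

where $\varepsilon_{<k}=(\varepsilon_1,\dots,\varepsilon_{k-1})$. The tree *lies in* $K$ if all of its branches do. Its *cost* is

$$\sup_\varepsilon\sum_k\gamma_k(\varepsilon_{<k})^{-2}. \tag{3}$$

For finite $n$, let $I(K)$ be the infimum of the costs of the trees in $K$. Then $I(\lambda K)=\lambda^{-2}I(K)$ and $I(Q)=n$, and H1) gives $0<I(K)\le n$. A positive linear combination of trees is a tree, and the cost is a convex function of the tree.

For $K\subset\mathbb R^\infty$, let $K_n$ be the projection on the first $n$ coordinates and let $I_n=I(K_n)$. Deleting the last level of a tree shows that $I_n$ is nondecreasing.

For the quantitative results, fix $\beta\ge2$, $\mu>0$, and $B\ge5\mu$, and let $p=\lceil\beta\rceil-1$. Derivatives are measured in the multilinear operator norm.

H2) The function $L+\mu\|\cdot\|^2/2$ is concave, and the maximizer of $L$ satisfies $\|x^0\|\le1$. On the ball $\|x\|\le2$, $\|D^jL\|\le B$ for $0\le j\le p$, and $D^pL$ is Hölder continuous with exponent $\beta-p$ and constant $B$.

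The letter $C$ denotes positive constants that depend only on $\beta$, $\mu$, and $B$.

*Theorem 1:* Let $K\subset\mathbb R^\infty$ satisfy H1).

1) If $I_n\to\infty$, then there is an algorithm such that, for every continuous $L$ and every nonanticipating noise,
$$\lim_{n\to\infty}L(\hat x_n)=\sup_xL(x)\quad\text{a.s. on the event }\Big\{\xi\in\bigcup_{\lambda>0}\lambda K\Big\}. \tag{4}$$
2) If $(I_n)$ is bounded, then for every algorithm there are an infinitely differentiable $L$ satisfying H2) and a nonanticipating noise with values in $K$ such that $\hat x_n$ does not converge to $x^0$ in probability.

*Remark 1:* Part 1) requires no growth condition on $L$ and no knowledge of the scale of the noise. If $\sup_{\|x-x^0\|\ge\delta}L(x)<L(x^0)$ for every $\delta>0$, then (4) gives $\hat x_n\to x^0$, whatever other local maxima there may be.

The proof uses two lemmas. The first constructs a predictor when all trees are expensive. The second constructs a noise from an inexpensive tree. Let $\nu=1/5400$.

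*Lemma 1:* Let $n<\infty$, let $K\subset\mathbb R^n$ satisfy H1), and let $I=I(K)$. There are Borel functions $z_k\in\mathbb R$ and $w_k\in[0,1]$ of $(Y_1,\dots,Y_{k-1})$ such that the quantities

$$d_k=w_k|Y_k-z_k|,\qquad S_j=\sum_{k\le j}w_k^2(1-d_k)$$

satisfy, for every $Y\in K$,

$$S_n\ge\nu I,\qquad S_j\ge-I\quad(1\le j\le n). \tag{5}$$

Here $z_k$ is a prediction of $Y_k$, and $1/w_k$ is the accuracy that is announced for it.

*Proof:* For $u\in\mathbb R^k$, let $V_k(u)$ be the infimum of the costs of the trees of depth $n-k$ whose branches $t$ satisfy $(u,t)\in5K$. The infimum of the empty set is $+\infty$, and $V_n=0$ on $5K$. Each $V_k$ is convex and nonnegative, and $V_0=I/25$. Joining two trees at a new root gives, for $a<b$,

$$V_{k-1}(u)\le\frac4{(b-a)^2}+\max\{V_k(u,a),V_k(u,b)\}. \tag{6}$$

Furthermore,

$$V_k(u_1,\dots,u_k)\le I\qquad\text{for }u\in3K. \tag{7}$$

To see this, take any tree $t$ in $K$. The vectors $u+t(\varepsilon)-t(1,\dots,1)$ with $\varepsilon_1=\dots=\varepsilon_k=1$ belong to $5K$ and begin with $u_1,\dots,u_k$. Their remaining coordinates form a tree whose cost is at most that of $t$.

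It is shown next that if $V_{k-1}(u)<\infty$, then there are $z\in\mathbb R$ and $w\in[0,1]$ such that

$$G(s):=V_{k-1}(u)-V_k(u,s)\le216w^2(1-w|s-z|)\quad\text{for }|s-z|\ge1. \tag{8}$$

The function $G$ is concave with values in $[-\infty,\infty)$, and $\delta=\sup G<\infty$. If $\delta\le0$, take $z=w=0$. Otherwise choose $z$ with $G(z)\ge3\delta/4$ and let $h=4/\sqrt\delta$. By (6),

$$\min\{G(z),G(z\pm h)\}\le\delta/4$$

so $G(z\pm h)\le\delta/4$. Concavity gives $G(s)\le\delta-\delta|s-z|/(2h)$ for $|s-z|\ge h$. Since $G\le\delta$ everywhere, it follows that

$$G(s)\le\frac{3\delta}2\Big(1-\frac{|s-z|}{3h}\Big)\qquad\text{for all }s.$$

If $3h\ge1$, this is (8) with $w=1/(3h)$. If $3h<1$, the right-hand side is negative for $|s-z|\ge1$, so (8) holds with $w=0$.

Select such a pair $(z,w)$ for every $k$ and every $u\in\mathbb Z^{k-1}$ with $V_{k-1}(u)<\infty$. Select $(0,0)$ for the other integer vectors. Given $Y$, let $(z_k,w_k)$ be the pair selected for $(u_1,\dots,u_{k-1})$, where recursively

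$$u_k=\begin{cases}\lceil Y_k\rceil+1,&Y_k\ge z_k\\ \lfloor Y_k\rfloor-1,&Y_k<z_k.\end{cases}$$

These functions are Borel. Moreover, $|u_k-Y_k|\le2$ and $|u_k-z_k|\ge|Y_k-z_k|+1$.

If $Y\in K$, then $u\in K+2Q\subset3K$, so (7) applies at every level. Summing (8) gives

$$216S_j\ge I/25-V_j(u_1,\dots,u_j).$$

Now (7) and $V_n(u)=0$ imply (5). □

The predictor is used in the following way. Suppose that the observation points belong to a set $\mathcal X$ on which $|L|\le\lambda$. Apply Lemma 1 to $Y_k=y_k/\lambda$ and define

$$H_k(x)=w_k\tanh\Big(w_k\Big[\frac{L(x)+\xi_k}\lambda-z_k\Big]\Big). \tag{9}$$

This function is $\mathcal F_{k-1}$-measurable and is a nondecreasing transformation of $L$. Its value $H_k(X_k)$ is known to the algorithm.

If $d_k\le4$, then the argument of $\tanh$ in (9) belongs to $[-6,6]$ for every $x\in\mathcal X$. On this interval $\tanh'\ge h_0:=\cosh^{-2}6$. Also, Markov's inequality gives, for sums over any set of indices,

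$$\sum w_k^2d_k\le2\sum w_k^2\quad\Longrightarrow\quad\sum w_k^21_{\{d_k\le4\}}\ge\frac12\sum w_k^2. \tag{10}$$

*Lemma 2:* Let $n\le\infty$, let $K\subset\mathbb R^n$ satisfy H1), and suppose that $K$ contains a tree of cost at most $A<\infty$. Let $0<r\le1$. There are a random parameter $\theta$, infinitely differentiable functions $L_\theta$ satisfying H2), and nonanticipating noise rules with values in $K$ such that, for every algorithm and every finite $N\le n$,

$$E\|\hat x_N-x^0(\theta)\|^2\ge C^{-1}\min\Big\{r^{2\beta-2},\frac{\ell^2}{r^2A}\Big\}. \tag{11}$$

*Proof:* Any tree can be extended from signs to vectors $\tau$ with entries in $[-1,1]$. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent signs with means $\tau_1,\tau_2,\dots$. Define $m_k(\tau_{<k})$ and $\gamma_k(\tau_{<k})$ as the expectations of $m_k(\varepsilon_{<k})$ and $\gamma_k(\varepsilon_{<k})$. Then

$$t_k(\tau):=m_k(\tau_{<k})+\tau_k\gamma_k(\tau_{<k})=Et_k(\varepsilon). \tag{12}$$

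Thus $t(\tau)$ belongs to every closed convex set that contains the tree. By Jensen's inequality, $\sum_k\gamma_k(\tau_{<k})^{-2}$ is at most the cost.

Add the tree with branches $\varepsilon$ to the given tree, divide by four, and extend the result by (12). For every $\tau$, the new tree satisfies

$$t(\tau)\in\tfrac12K,\qquad\gamma_k\ge\tfrac14,\qquad\sum_k\gamma_k^{-2}\le16A. \tag{13}$$

The functions are defined next. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[4,\infty)$. Let

$$\phi(x)=x\chi(\|x\|^2/r^2),\qquad L_\theta(x)=-\mu\|x\|^2+\theta^T\phi(x)$$

where $\theta\in[-b,b]^\ell$ and $b=\delta r^{\beta-1}/\sqrt\ell$. Then $\|\phi\|\le2r$, and scaling gives

$$\|D^j(\theta^T\phi)\|\le C\delta r^{\beta-j},\qquad0\le j\le p+1.$$

The cases $j=p$ and $j=p+1$ bound the Hölder constant of $D^p(\theta^T\phi)$ by $C\delta$. Choose $\delta>0$ sufficiently small, depending only on $\beta$ and $\mu$. Then $L_\theta$ satisfies H2), its maximizer is $x^0(\theta)=\theta/(2\mu)$, and $|\theta^T\phi|\le1/8$.

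To define the noise, let $\zeta_1,\zeta_2,\dots$ be independent of each other and of $(\omega_k)$, with density

$$f(s)=2\cos^2(\pi s)1_{\{|s|\le1/2\}}.$$

This density is continuously differentiable and has Fisher information $4\pi^2$. Set recursively

$$\xi_k=m_k(\tau_{<k})+\gamma_k(\tau_{<k})\zeta_k,\qquad\tau_k=\zeta_k+\frac{\theta^T\phi(X_k)}{\gamma_k(\tau_{<k})}. \tag{14}$$

By (13), $|\tau_k|\le1$, so the recursion is well defined. The error $\xi_k$ uses only the points $X_1,\dots,X_{k-1}$, so it is nonanticipating. Since $\xi_k=t_k(\tau)-\theta^T\phi(X_k)$, the sequence $\xi$ belongs to $\frac12K+\frac18Q\subset K$.

The observations are $y_k=-\mu\|X_k\|^2+t_k(\tau)$. Hence, given $(\omega_k)$, the point $X_k$ is a function of $\tau_{<k}$ and the estimate $\hat x_N$ is a function of $(\tau_1,\dots,\tau_N)$. These functions do not involve $\theta$. The conditional density of $(\tau_1,\dots,\tau_N)$ is

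$$P_\theta(\tau)=\prod_{k\le N}f\big(\tau_k-\theta^T\phi(X_k)/\gamma_k\big).$$

Its score is $-\sum_k(f'/f)(\zeta_k)\phi(X_k)/\gamma_k$, which is a sum of martingale differences. By (13),

$$E\|\nabla_\theta\log P_\theta\|^2\le256\pi^2r^2A.$$

Let the coordinates of $\theta$ be independent copies of $2b\zeta_1$, independent of all other randomness. The trace of the Fisher information of this prior is $\pi^2\ell/b^2$. Theorem A in the Appendix, applied conditionally on $(\omega_k)$, gives

$$E\|2\mu\hat x_N-\theta\|^2\ge\frac{\ell^2}{256\pi^2r^2A+\pi^2\ell^2\delta^{-2}r^{2-2\beta}}.$$

This implies (11). □

*Proof of Theorem 1—Sufficiency:* Let $b_m=\max\{|\xi_k|:\xi\in K,\ k\le m\}\ge1$. Let $K_{m,n}$ be the projection of $K$ on the coordinates $m+1,\dots,n$, which satisfies H1). If $t\in K_{m,n}$ and $\varepsilon\in\{-1,1\}^m$, then

$$(\varepsilon,t)\in K_n+(1+b_m)Q\subset(2+b_m)K_n.$$

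Thus $I_n/(2+b_m)^2\le m+I(K_{m,n})$, and $I(K_{m,n})\to\infty$ as $n\to\infty$ for each fixed $m$.

Let $q_1,q_2,\dots$ be dense in $\mathbb R^\ell$. Round $j$ of the algorithm has three steps.

1) Observe $L$ once at each of $q_1,\dots,q_j$. Let $m$ be the time at which this is finished and let $\bar y$ be the largest absolute value of these $j$ observations. Set $\lambda_j=\lceil\bar y+2jb_m\rceil$. Choose the least $n>m$ with $\nu I(K_{m,n})\ge j^5\lambda_j^2$.
2) For $m<k\le n$, draw $i_k$ uniformly from $\{1,\dots,j\}$ using $\omega_k$, and set $X_k=q_{i_k}$. Apply the predictor for $K_{m,n}$ to $Y_k=y_k/\lambda_j$.
3) With $H_k$ given by (9) for $\lambda=\lambda_j$, compute
$$T_i=\sum_{m<k\le n}1_{\{i_k=i\}}H_k(q_i).$$
Until the next round ends, the estimate is the first $q_i$ with the largest $T_i$.

Let $W=\sum_{m<k\le n}w_k^2$, $\bar T_i=j^{-1}\sum_{m<k\le n}H_k(q_i)$, and $\delta_j=h_0/(4j^2\lambda_j)$. Condition on $\mathcal F_m$. Since $|H_k|\le w_k$, successive applications of Hoeffding's lemma give

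$$E\big[\exp\big(\pm\delta_j(T_i-\bar T_i)-\delta_j^2W/2\big)\,\big|\,\mathcal F_m\big]\le1.$$

Therefore

$$P\Big(W\ge j^5\lambda_j^2,\ \max_i|T_i-\bar T_i|\ge\delta_jW\Big)\le2j\exp(-h_0^2j/32). \tag{15}$$

By the Borel–Cantelli lemma, almost surely the event in (15) occurs for only finitely many $j$.

On the event in (4), $\xi\in jK$ for all large $j$. For such $j$, $|L(q_i)|\le\bar y+jb_m\le\lambda_j-j$ for $i\le j$, and hence $(Y_{m+1},\dots,Y_n)\in K_{m,n}$. Lemma 1 gives $W\ge j^5\lambda_j^2$ and $\sum w_k^2d_k\le W$.

Suppose that $L(q_i)-L(q_{i'})\ge1/j$. Each difference $H_k(q_i)-H_k(q_{i'})$ is nonnegative, and it is at least $h_0w_k^2/(j\lambda_j)$ when $d_k\le4$. By (10),

$$\bar T_i-\bar T_{i'}\ge2\delta_jW.$$

Outside the event in (15), this gives $T_i>T_{i'}$. Thus, for all large $j$, the value of $L$ at the selected point exceeds $\max_{i\le j}L(q_i)-1/j$. Continuity of $L$ and density of $(q_i)$ prove (4).

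*Necessity:* Let $A=2\sup_nI_n<\infty$, and choose a tree of cost at most $A$ in each $K_n$. At a fixed node, the numbers $m_k$ and $\gamma_k$ are bounded uniformly in $n$, and $\gamma_k\ge A^{-1/2}$. A diagonal subsequence converges to an infinite tree of cost at most $A$. This tree lies in $K$ because $K$ is compact.

Apply Lemma 2 with $r=1$ to the projections of the estimates on the unit ball. Their mean square errors, averaged over $\theta$, are bounded away from zero. If $\hat x_n\to x^0(\theta)$ in probability for every $\theta$, then these errors would tend to zero by bounded convergence. This is a contradiction. □

## III. Rate of Convergence and the Volume Formula

Let $n<\infty$, let $K\subset\mathbb R^n$ satisfy H1), and let $I=I(K)$. A KW algorithm with the optimal rate is described first. If $I<\ell^2$, it returns zero. Otherwise define

$$c=(\ell^2/I)^{1/(2\beta)},\qquad\lambda=1+B,\qquad\eta=\frac\mu{2B^2},$$

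$$q=\Big(1-\frac{\eta\mu h_0}{2\lambda}\Big)^{1/2},\qquad N_j=q^{-j/2}.$$

Let $J\ge0$ be the largest integer such that

$$2\sum_{j=1}^JN_j<\nu I. \tag{16}$$

Maximality gives $N_J\ge I/C$. For $\rho$ uniform on $[-1,1]$, fix a polynomial $\kappa$ with $E\rho\kappa(\rho)=1$ and $E\rho^i\kappa(\rho)=0$ for $2\le i\le p$.

Start at $x_0=0$. At each time $k$ of stage $j\in\{1,\dots,J\}$, use $\omega_k$ to draw independently a copy $\rho_k$ of $\rho$ and a uniform unit vector $\Delta_k$. Set

$$X_k=x_{j-1}+c\rho_k\Delta_k,\qquad g_k=\frac\ell c\,\kappa(\rho_k)H_k(X_k)\Delta_k. \tag{17}$$

The predictor in $H_k$ is the one for $K$. It runs on $Y_k=y_k/\lambda$ and is never restarted.

The observations are grouped in consecutive batches. A batch of stage $j$ ends as soon as its *weight* $W=\sum w_k^2$ reaches $N_j$, so that $N_j\le W\le2N_j$. It is *accepted* if $\sum w_k^2d_k\le2W$. In that case stage $j$ ends with the update

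$$x_j=\Pi\Big(x_{j-1}+\frac\eta{N_j}\sum g_k\Big) \tag{18}$$

where the sum is over the batch and $\Pi$ is the projection on the unit ball. Otherwise the batch is rejected and another batch of the same stage begins.

The algorithm stops when stage $J$ ends, when the total weight reaches $2I$, or when $n$ observations have been used. It returns its current iterate. Any remaining observations are taken at zero and are ignored.

*Theorem 2:* Let $n<\infty$ and let $K\subset\mathbb R^n$ satisfy H1). Define

$$R(K)=\inf\sup E\|\hat x_n-x^0\|^2$$

where the infimum is over all algorithms and the supremum is over all $L$ satisfying H2) and all nonanticipating noises with values in $K$. Then

$$C^{-1}\min\Big\{1,\frac{\ell^2}{I(K)}\Big\}^{\frac{\beta-1}\beta}\le R(K)\le C\min\Big\{1,\frac{\ell^2}{I(K)}\Big\}^{\frac{\beta-1}\beta} \tag{19}$$

where $C$ depends only on $\beta$, $\mu$, and $B$. For the algorithm (17), (18), the right-hand side bounds $E[\|\hat x_n-x^0\|^21_{\{\xi\in K\}}]$ for every $L$ satisfying H2) and every nonanticipating noise.

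*Proof:* The lower bound is Lemma 2 with $A=2I$ and $r^{2\beta}=\min(1,\ell^2/I)$. The upper bound is immediate if $I<\ell^2$, so let $I\ge\ell^2$. Then $c\le1$ and $\|X_k\|\le2$.

It is verified first that all stages are completed when $\xi\in K$. On this event $y\in K+BQ\subset\lambda K$, so (5) holds. Consider any time $k$ up to and including the stopping time. Each stage contains at most one batch that has not been rejected, counting an unfinished batch. By (16), these batches have total weight less than $\nu I$, and they contribute at most their weight to $S_k$. A rejected batch of weight $W$ contributes less than $-W$. If $W_{\rm rej}$ is the total rejected weight, then

$$-I\le S_k<\nu I-W_{\rm rej}.$$

Hence the total weight is less than $(1+2\nu)I<2I$. Also $k\ne n$, because $S_n\ge\nu I$. The algorithm therefore stops by completing stage $J$.

The conditional mean of $g_k$ is computed next. Write $x=x_{j-1}$ and let $U$ be uniform on the unit ball. The divergence theorem gives

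$$E[g_k\mid\mathcal F_{k-1}]=E_{\rho,U}\big[\rho\kappa(\rho)\nabla H_k(x+c\rho U)\big].$$

Since $w_k\le1$, the derivatives of orders $1,\dots,p+1$ of $s\mapsto w_k\tanh(w_k[(s+\xi_k)/\lambda-z_k])$ are bounded by $Cw_k^2$. By H2) and the chain rule, $D^pH_k$ has Hölder constant at most $Cw_k^2$, with exponent $\beta-p$, on the ball of radius two. Expand $\nabla H_k$ at $x$ to order $p-1$. The conditions on $\kappa$ remove the nonconstant terms, so

$$E[g_k\mid\mathcal F_{k-1}]=a_k\nabla L(x)+v_k,\qquad\|v_k\|\le Cw_k^2c^{\beta-1} \tag{20}$$

where $a_k\nabla L(x)=\nabla H_k(x)$. Here $0\le a_k\le w_k^2$, and $a_k\ge h_0w_k^2/\lambda$ whenever $d_k\le4$.

Let $M_i$ be the sum of $g_k-E[g_k\mid\mathcal F_{k-1}]$ over the $i$th batch, whether it is accepted, rejected, or unfinished. Let $M=\max_i\|M_i\|$. Membership of $k$ in a given batch is $\mathcal F_{k-1}$-measurable, $\|g_k\|\le C\ell w_k/c$, and the total weight is always at most $2I+1\le3I$. Orthogonality of martingale differences gives

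$$EM^2\le\sum_iE\|M_i\|^2\le C\ell^2I/c^2. \tag{21}$$

This bound includes all batches, so it is unaffected by the influence of the noise on their acceptance.

For an accepted batch of stage $j$, (10) shows that $s=\eta N_j^{-1}\sum a_k$ satisfies

$$\frac{\eta h_0}{2\lambda}\le s\le\frac\mu{B^2}.$$

By H2), $\nabla L$ has Lipschitz constant $B$ on the ball of radius two. Together with strong concavity, this gives

$$\|x-x^0+s\nabla L(x)\|^2\le(1-2s\mu+s^2B^2)\|x-x^0\|^2\le q^2\|x-x^0\|^2.$$

It follows from (18) and (20) that

$$\|x_j-x^0\|\le q\|x_{j-1}-x^0\|+Cc^{\beta-1}+\eta M/N_j.$$

Now $q^J=N_J^{-2}$ and $q^{J-j}/N_j=q^{(J-j)/2}/N_J$. On $\{\xi\in K\}$, iteration gives

$$\|\hat x_n-x^0\|\le C\big(I^{-2}+c^{\beta-1}+M/I\big).$$

By (21) and the choice of $c$,

$$E[\|\hat x_n-x^0\|^21_{\{\xi\in K\}}]\le C\Big(I^{-4}+c^{2\beta-2}+\frac{\ell^2}{c^2I}\Big)\le Cc^{2\beta-2}.$$

This is the upper bound in (19). □

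For time-invariant classes, the trees can be replaced by volumes. A set $K\subset\mathbb R^\infty$ is *shift invariant* if $(\xi_2,\xi_3,\dots)\in K$ whenever $\xi\in K$. In this case $K_{m+n}\subset K_m\times K_n$, so by subadditivity

$$\sigma_n:=\tfrac12(\operatorname{vol}K_n)^{1/n}\longrightarrow\sigma:=\inf_n\sigma_n.$$

Thus $\sigma$ is the amplitude of the cube that has the same volume growth as $K$.

*Theorem 3:* Let $K\subset\mathbb R^\infty$ satisfy H1) and be shift invariant. Then, for every $n$,

$$\frac n{\sigma_n^2}\le I_n\le\frac{e^2n}{\sigma^2}. \tag{22}$$

The limit of $\sigma^2I_n/n$ exists and belongs to $[1,e^2]$, and neither endpoint can be improved. Consequently, for all $n\ge n_0(K,\ell)$,

$$C^{-1}\Big(\frac{\ell^2\sigma^2}n\Big)^{\frac{\beta-1}\beta}\le R(K_n)\le C\Big(\frac{\ell^2\sigma^2}n\Big)^{\frac{\beta-1}\beta}. \tag{23}$$

The following geometric fact is used in the proof.

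*Lemma 3:* Every compact convex set $A\subset\mathbb R^N$ of positive volume contains a tree whose gaps depend only on the level and satisfy

$$\prod_{k=1}^N2\gamma_k\ge e^{-N}\operatorname{vol}A.$$

*Proof:* The case $N=1$ is clear. For $N>1$ and $s>0$, let $A_s$ be the set of $u\in\mathbb R^{N-1}$ whose fiber $\{z:(u,z)\in A\}$ has length at least $s$. This set is compact and convex. Let $F(s)=\operatorname{vol}A_s$. Fubini's theorem gives $\int_0^\infty F=\operatorname{vol}A$.

Fiber length is concave on the projection of $A$, so $F$ is log-concave by the Brunn–Minkowski inequality. It is also bounded, nonincreasing, left continuous, and eventually zero. Hence $sF(s)$ attains a positive maximum at some $s_0>0$.

Since $s_0$ maximizes $\log s+\log F(s)$, the number $-1/s_0$ is a supergradient of $\log F$ at $s_0$. Thus $F(s)\le F(s_0)e^{1-s/s_0}$, and integration gives

$$\operatorname{vol}A\le e\,s_0\operatorname{vol}A_{s_0}.$$

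Apply the induction hypothesis to $A_{s_0}$. Extend each branch by the two endpoints of an interval of length $s_0$ in its fiber. The resulting tree has $2\gamma_N=s_0$ and satisfies the assertion. □

*Proof of Theorem 3:* Take a tree of cost $A$ in $K_n$ and extend it by (12). The map $\tau\mapsto t(\tau)$ from $Q$ to $K_n$ is triangular and injective. By the arithmetic–geometric mean inequality, its Jacobian satisfies $\prod_k\gamma_k\ge(n/A)^{n/2}$. Hence $\sigma_n^2\ge n/A$, which is the first inequality in (22).

For the second inequality, apply Lemma 3 to $K_N$ with $N>n$. The gaps have geometric mean at least $\sigma/e$, so $\sum_{i\le N}\gamma_i\ge N\sigma/e$. By shift invariance, each gap is at most $b=\max_{\xi\in K}|\xi_1|$.

For each $j=0,\dots,N-n$, fix the first $j$ signs and retain the levels $j+1,\dots,j+n$. This gives a tree in $K_n$. The average of these trees lies in $K_n$, and its gap at level $k$ is

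$$\frac1{N-n+1}\sum_{i=k}^{k+N-n}\gamma_i\ge\frac\sigma e-\frac{nb}N.$$

Letting $N\to\infty$ completes the proof of (22).

In a tree in $K_{m+n}$, follow a most expensive path through the first $m$ levels. The remaining subtree lies in $K_n$, so $I_{m+n}\ge I_m+I_n$. Therefore $I_n/n$ converges. The bounds on its limit follow from (22), and (23) follows from Theorem 2.

The cube attains the lower endpoint. For the upper endpoint, let $K^{(m)}$ consist of the sequences for which any $m$ consecutive absolute values have sum at most $m$. Every tree has a branch with $|t_k|\ge\gamma_k$ at all levels, obtained by taking $\varepsilon_k$ to have the sign of $m_k$. Jensen's inequality along this branch gives $I_n\ge n$ when $m$ divides $n$. Hence $I_n/n\to1$.

Let $h=\lfloor\sqrt m\rfloor$ and $a=hm/(m+2h)$. A window of length $m$ meets at most $m/h+2$ consecutive blocks of length $h$. Thus $K^{(m)}$ contains every concatenation of such blocks whose absolute values have sum at most $a$ in each block. The set of these blocks has volume $(2a)^h/h!$. Therefore $\sigma\ge a/(h!)^{1/h}$, which tends to $e$ as $m\to\infty$. □

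## IV. Examples

*Example 1 (Amplitude and energy):* Suppose that $K$ satisfies H1) and is invariant under changes of sign of individual coordinates. The branch with $|t_k|\ge\gamma_k$ that was used above shows that

$$I_n=\min\Big\{\sum_{k\le n}\gamma_k^{-2}:\gamma\in K_n,\ \gamma_k>0\Big\}.$$

For the bounds $|\xi_k|\le b_k$ with $b_k\ge1$, this is $\sum_{k\le n}b_k^{-2}$.

For the bound $\sum_kv_k^2\xi_k^2\le1$, where $v_k>0$ and $\sum_kv_k^2\le1$, the Cauchy–Schwarz inequality gives $I_n=(\sum_{k\le n}v_k)^2$. With $v_k=1/(2k)$, Theorem 1 provides one algorithm that satisfies (4) for nonanticipating noise whenever $\sum_k\xi_k^2/k^2<\infty$. This includes bounded noise and noise with bounded second moments, the two types considered in [5, Theorem 2].

*Example 2 (Drift):* A lower triangular matrix with unit diagonal maps trees to trees and preserves their gaps, so it preserves $I$. Let $\xi_k=0$ for $k\le0$, and require the $m$th backward difference of $\xi$ at time $k$ to be at most $2^mk^a$ in absolute value, where $a\ge0$. Then H1) holds and

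$$I_n=4^{-m}\sum_{k\le n}k^{-2a}.$$

Although the noise may grow like $k^{m+a}$, convergence is possible exactly when $a\le1/2$. For fixed $m$, $a$, and $\ell$, the minimax mean square error has order $n^{-(1-2a)(\beta-1)/\beta}$ if $a<1/2$, and order $(\log n)^{-(\beta-1)/\beta}$ if $a=1/2$.

*Example 3 (The effect of reaction):* Let $1/2<a<1$, and let $K$ consist of the sums $\xi=\xi'+\xi''$ with

$$|\xi_k'|\le1,\qquad|\xi_1''+\dots+\xi_k''|\le k^a.$$

The first component alone is overcome by randomization. The second alone is removed by averaging over sufficiently long blocks. However, $K$ contains the tree $t_k=\varepsilon_kk^a-\varepsilon_{k-1}(k-1)^a$, whose cost is finite. By Theorem 1, no algorithm overcomes all nonanticipating noises in $K$.

If the noise is instead independent of $(\omega_k)$, then the problem is solvable. Repeat each observation that starts at time $k$ a total of $\lceil k^a\rceil$ times and average the results. The averaged errors are bounded by four and are independent of the randomization, so Theorem 1 for the cube applies.

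The second component alone has bounded $I_n$ and is harmless. Thus the assumption $Q\subset K$ cannot be omitted from Theorem 1.

*Example 4 (Moving averages):* Let $K$ consist of the sequences

$$\xi_k=u_k+\sum_{i=0}^rb_iv_{k-i},\qquad|u_k|\le1,\quad|v_k|\le1$$

where $(v_k)$ starts at $k=1-r$. This set satisfies H1) and is shift invariant. The set $K_n$ is the image of a unit cube under an $n\times(2n+r)$ matrix $M$, and $MM^T$ is the Toeplitz matrix with symbol

$$\Phi(s)=1+\Big|\sum_{j=0}^rb_je^{\mathrm ijs}\Big|^2.$$

The volume of $K_n$ is $2^n$ times the sum of the absolute values of the maximal minors of $M$. There are at most $2^{2n+r}$ such minors, and their squares sum to $\det MM^T$ by the Cauchy–Binet formula. Szegő's theorem [8] states that, for a positive continuous symbol, the $n$th root of this determinant converges to

$$\Gamma=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\Phi(s)\,ds\Big).$$

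It follows that $\Gamma\le\sigma^2\le4\Gamma$. By (23), the effective noise variance is, up to constants, the Kolmogorov–Szegő prediction variance $\Gamma$, although no probabilistic model has been assumed for the noise.

## V. Conclusion

For nonanticipating noise in a known class satisfying H1), the cost of the cheapest tree decides whether the KW problem can be solved. Under H2) it also determines the minimax error up to constants. The upper and lower bounds have a common source: an inexpensive tree lets the noise absorb the effect of each perturbation after it has occurred, and the absence of such a tree yields a predictor. For shift-invariant classes, the cost is determined within a sharp factor by volume alone.

The constants in Theorem 2 are not exact. The general predictor is defined by convex programs of exponential size and depends on $K$. Efficient predictors, adaptation to an unknown class, and nonconvex classes are not treated here.

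## Appendix

The following form of the van Trees inequality [6] is used in Lemma 2.

*Theorem A:* Let $\pi_0$ be a continuously differentiable density on a closed cube $\Theta\subset\mathbb R^\ell$ that vanishes on the boundary. Let $P_\theta(\tau)$, $\theta\in\Theta$, be jointly measurable densities on $[-1,1]^N$ that are continuously differentiable in $\theta$, with $P_\theta$ and $\nabla_\theta P_\theta$ bounded. If $(\theta,\tau)$ has density $\pi_0(\theta)P_\theta(\tau)$, then every estimate $\hat\theta(\tau)$ satisfies

$$E\|\hat\theta-\theta\|^2\ge\frac{\ell^2}{E\|\nabla_\theta\log P_\theta\|^2+E\|\nabla\log\pi_0\|^2}.$$

*Proof:* By projection, it can be assumed that $\hat\theta\in\Theta$. Integration by parts in $\theta$ gives

$$E\big[(\hat\theta-\theta)^T\nabla_\theta\log(\pi_0P_\theta)\big]=\ell.$$

The score $\nabla_\theta\log P_\theta$ has conditional mean zero given $\theta$, so it is orthogonal to $\nabla\log\pi_0$. The Cauchy–Schwarz inequality completes the proof. □
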